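# Uniform information bounds for Gibbs samplers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Can the information bound for estimating an expectation from Gibbs sampler output be reached uniformly in the target distribution? We answer this for stationary samplers with $k\ge2$ continuous components, targets with densities bounded away from zero and infinity, any nonconstant square integrable function, and squared error loss. Let the component to be updated be selected by a stationary irreducible Markov chain whose symmetrization has spectral gap $\gamma$. Let $B(\pi)$ be the information bound of Greenwood, McKeague and Wefelmeyer (1998), weighted by the update frequencies. Over targets that are weakly close to $\pi_0$ and satisfy $B(\pi)\le b$, where $b>B(\pi_0)$, the asymptotic minimax risk is exactly $B(\pi_0)+(2/\gamma)(b-B(\pi_0))$. In the worst case, therefore, every estimator loses a factor of at least $1/\sin^2(180^\circ/k)$ against the information bound under deterministic sweep, and at least 2 under random sweep. If the sweep may be chosen freely, even adaptively, the smallest worst-case factor against the unweighted bound is $2-2/k$. The empirical estimator attains it under random sweep without repetition.

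*Key words and phrases.* Empirical estimator, local asymptotic minimax risk, Markov chain Monte Carlo, variance bound.

## 1 Introduction

A Gibbs sampler for a distribution $\pi$ with $k$ components produces a sequence $X^0,\dots,X^n$ by redrawing one component at a time. An expectation $\pi f$ is then usually approximated by the empirical estimator $E_nf=\frac1n\sum_{i=1}^nf(X^i)$. The user makes two choices: the order of the updates, called the sweep, and the estimator.

Much is known about the first choice. Asymptotic variances of the empirical estimator under different sweeps are compared by Fishman (1996), Andrieu (2016), Qin (2022) and Kwon, Jones and Qin (2026). Spectral gaps and mixing times are compared by Chlebicka, Łatuszyński and Miasojedow (2023), Gaitonde and Mossel (2024) and Kwon (2026). For the second choice, Dellaportas and Kontoyiannis (2012) and Berg, Zhu and Clayton (2019) construct control variates from known conditional expectations. All of these results concern particular procedures.

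To bound the performance of all estimators, one treats $\pi$ as an unknown parameter. For a Markov chain with unrestricted transition distribution the empirical estimator is efficient; see Penev (1991) and Greenwood and Wefelmeyer (1995). Fan and Glynn (2026) treat known recursions with unknown noise distribution. The Gibbs sampler is studied by Greenwood, McKeague and Wefelmeyer (1998), henceforth GMW, which is the work closest to ours. They show that under deterministic sweep a regular estimator has asymptotic variance at least

$$B(\pi)=\langle f-\pi f,\,(I-Q)^{-1}(f-\pi f)\rangle,$$

where $Q$ is the transition operator of the random sweep. For continuous $\pi$ they obtain the same bound under random sweep. They find that $E_nf$ attains the bound under deterministic sweep if $k=2$, and misses it by a factor of up to 2 under random sweep. Their results leave open whether another estimator can guarantee a risk close to the bound.

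We show that in general none can do so uniformly in $\pi$, and we determine the bound that takes the place of $B(\pi)$. Throughout, the sampler starts in equilibrium, the loss is squared error, and $f$ is any nonconstant square integrable function. The targets have densities, bounded away from zero and infinity, with respect to a product of atomless measures. To a non-adaptive sweep with limiting pair frequencies we attach a constant $\kappa=2/\gamma\ge1$, where $\gamma$ is the spectral gap of a $k\times k$ matrix. Our results are these.

- Over the targets in any weak neighbourhood of $\pi_0$ with $B(\pi)\le b$, where $b>B(\pi_0)$, the asymptotic maximal risk of every estimator is at least $B(\pi_0)+\kappa\,(b-B(\pi_0))$. The bound of GMW gives at most $b$ on this set.
- For Markov sweeps, which include deterministic and random sweep, the new bound is exact as the neighbourhood shrinks.
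- For Markov sweeps, the smallest achievable worst-case ratio of risk to $B(\pi)$ tends to $\kappa$, and the empirical estimator achieves this value. It is $1/\sin^2(180^\circ/k)$ for deterministic sweep and 2 for random sweep.
- If sweep and estimator are optimized together, with adaptive sweeps allowed, the limiting ratio to the bound of GMW is $2-2/k$. Random sweep without repetition, with the empirical estimator, is optimal.

Several ideas in the proofs are borrowed. Mixing over densities that oscillate on a fine random scale, to show that an information bound cannot be reached uniformly, goes back to Ritov and Bickel (1990) and Robins and Ritov (1997). We combine it with additive secret sharing, a standard device of cryptography (compare Shamir, 1979). The upper bound uses the forward and backward martingales of Lyons and Zheng (1988). It works with the selfadjoint part of an operator on $k$-tuples of functions, as Andrieu (2016) does. Combining empirical estimators from different stages of the sweep is an idea of Greenwood, McKeague and Wefelmeyer (1996). Random sweep without repetition is studied by Fishman (1996).

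Section 2 fixes the setting. Section 3 constructs least favourable families and states the lower bound. Section 4 gives the matching upper bound and the optimal sweep. Section 5 discusses consequences and limitations. All proofs are in Section 6.

## 2 Preliminaries

Let $E=E_1\times\dots\times E_k$ with $k\ge2$. Each $E_j$ is a standard Borel space with an atomless probability measure, and $\lambda$ is the product measure. By the isomorphism theorem for such spaces we may take $E_j=[0,1)$ with Lebesgue measure. Fix $f\in L_2(\lambda)$, not a.e. constant.

Let $\mathcal P_M$ be the set of distributions with $\lambda$-density in $[1/M,M]$, and put $\mathcal P=\bigcup_M\mathcal P_M$. The *weak topology* on $\mathcal P$ is generated by the maps $\pi\mapsto\pi u$, $u\in L_1(\lambda)$. Neighbourhoods are open sets in this topology.

Write $x_{-j}$ for $x$ without its $j$-th component. The kernel $Q_j$ keeps $x_{-j}$ and draws $x_j$ from its conditional distribution under $\pi$. On $L_2(\pi)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, it is the orthogonal projection on the functions of $x_{-j}$.

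The sampler starts with $X^0\sim\pi$ and draws $X^i$ from $Q_{J_i}(X^{i-1},\cdot)$. A *sweep* is a possibly randomized rule, not depending on $\pi$, for choosing $J_{i+1}$ from $X^0,\dots,X^i$ and $J_1,\dots,J_i$. It is *non-adaptive* if it ignores the $X$'s. An *estimator* is a measurable function $T$ of $X^0,\dots,X^n$ and $J_1,\dots,J_{n+1}$. The last index is chosen but not used for an update.

A non-adaptive sweep *has pair frequencies* $w_{jl}$ if

$$\frac1n\sum_{i=1}^nP(J_i=j,\,J_{i+1}=l)\to w_{jl}\tag{2.1}$$

and all $w_j=\sum_lw_{jl}=\sum_lw_{lj}$ are positive. We then put

$$\gamma=\min_a\frac{\sum_{j,l}w_{jl}(a_j-a_l)^2}{\sum_{j,l}w_jw_l(a_j-a_l)^2},\qquad\kappa=\frac2\gamma,\tag{2.2}$$

with the minimum over nonconstant $a\in\mathbf R^k$, and $\kappa=\infty$ if $\gamma=0$. Thus $\gamma$ is the spectral gap of the stochastic matrix with entries $(w_{jl}+w_{lj})/(2w_j)$. Taking for $a$ the indicator of an index with $w_j\le1/k$ gives $\gamma\le1/(1-w_j)$. Hence

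$$\kappa\ge2-2/k\ge1.\tag{2.3}$$

A *Markov sweep* is a non-adaptive sweep in which $J_1,J_2,\dots$ is a stationary irreducible Markov chain. We also include the cyclic sweep with fixed first index, in which case $n$ runs through multiples of $k$. For Markov sweeps, (2.1) is an equality at each $n$. There are three main examples, all with $w_j=1/k$.

**Deterministic sweep.** The indices are visited cyclically. The symmetrized matrix is that of simple random walk on a $k$-cycle. Hence $\gamma=1-\cos(360^\circ/k)$ and $\kappa=1/\sin^2(180^\circ/k)$.

**Random sweep.** The indices are independent and uniform. Then $\kappa=2$.

**Random sweep without repetition.** Each index is uniform on the $k-1$ indices different from its predecessor. Then $w_{jl}=1/(k(k-1))$ for $j\ne l$, and $\kappa=2-2/k$.

Given positive weights $w_j$ with sum 1, put $Q=\sum_jw_jQ_j$ and

$$\mathcal E_\pi(h)=\sum_jw_j\|h-Q_jh\|^2=\langle h,(I-Q)h\rangle,$$

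$$B(\pi,f)=\sup_{h\in L_2(\pi)}\{2\langle h,f-\pi f\rangle-\mathcal E_\pi(h)\}.\tag{2.4}$$

These definitions apply on any product of $k$ standard Borel spaces. We abbreviate $B(\pi)=B(\pi,f)$. By the next lemma, for $\pi\in\mathcal P$ and $w_j=1/k$ this is the bound of GMW, which we denote by $B_{(d)}(\pi)$.

**Lemma 1.** *Let $\nu$ have density $q\in[1/M,M]$ with respect to a product probability measure, and put $K=M^2/\min_jw_j$.*

(a) *For $h,F\in L_2(\nu)$ we have $\operatorname{Var}_\nu h\le K\mathcal E_\nu(h)$ and*

$$B(\nu,F)=\sum_{s=0}^\infty\langle F-\nu F,\,Q^s(F-\nu F)\rangle.\tag{2.5}$$

*The function $B(\nu,\cdot)^{1/2}$ is a seminorm, and $\operatorname{Var}_\nu F\le B(\nu,F)\le K\operatorname{Var}_\nu F$.*

(b) *If $\nu_N$ has density $q_N\in[1/M,M]$, if $q_N\to q$ in $L_1$, and if $F_N\to F$ in $L_2$, then $B(\nu_N,F_N)\to B(\nu,F)$.*

For $\mathcal U\subset\mathcal P$ and a given sweep, define the *minimax risk* and the *minimax ratio* by

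$$R_n(\mathcal U,b)=\inf_T\sup_{\pi\in\mathcal U,\;B(\pi)\le b}n\,\mathbb E_\pi(T-\pi f)^2,\qquad
\rho_n(\mathcal U)=\inf_T\sup_{\pi\in\mathcal U}\frac{n\,\mathbb E_\pi(T-\pi f)^2}{B(\pi)}.$$

## 3 The lower bound

We first show that Gibbs samplers on $E$ can imitate partially observed Gibbs samplers on a larger space. We then construct a least favourable family on that space.

Let $\mathbb T$ be the circle group, written additively, with characters $t\mapsto e^{irt}$, $r\in\mathbf Z$. Integrals over $\mathbb T$ refer to the Haar probability. Enlarge the $j$-th component from $x_j$ to $(x_j,z_j)$, with $z_j=(z_{j1},\dots,z_{jk})\in\mathbb T^k$. Densities on the enlarged space refer to the product of $\lambda$ and Haar measure. When we run the Gibbs sampler for a distribution $\nu$ on this space, the sweep and the estimator see only the $x$-parts, which we still denote by $X^i$.

**Lemma 2.** *Let $\nu$ have a density in $[1/M,M]$. Suppose that its $x$-marginal lies in the open set $\mathcal U\subset\mathcal P$ and that $B(\nu,f)<b$. Then for every sweep, every $n$ and every estimator $T$,*

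$$\mathbb E_\nu(T-\nu f)^2\le\sup\{\mathbb E_\pi(T-\pi f)^2:\ \pi\in\mathcal U\cap\mathcal P_M,\ B(\pi)\le b\}.$$

The unobserved parts serve as shares of $S=(S_0,S_1,\dots,S_k)$, where

$$S_0=\sum_jz_{jj},\qquad S_l=\sum_{j\ne l}z_{jl},\quad l=1,\dots,k.$$

**Lemma 3.** *Under Haar measure, $S$ is uniform on $\mathbb T^{k+1}$. If the density of $\nu$ is a positive function of $(x,S)$, then an update of component $j$ draws the new $(x,S)$ from its conditional distribution under $\nu$ given $(x_{-j},S_j)$.*

An update of component $j$ thus retains $S_j$ and forgets the rest of $S$. Fix $\pi_0\in\mathcal P$ and choose the following objects.

- A positive definite $k\times k$ correlation matrix $C$. Put $d_{jl}=2-2C_{jl}$ and $\bar d=\sum_{j,l}w_jw_ld_{jl}>0$.
- A nonzero real trigonometric polynomial $H$ with $\int H=0$ and $|H'|\le1$. Put $\eta=\int H'^2$.
- Bounded functions $g,v$ on $E$ with $\pi_0g=\pi_0v=0$, and a number $\alpha\ne0$. Put $\beta=\pi_0(vf)$.

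We can make $\eta$ arbitrarily close to 1 by taking for $H'$ a Fejér mean of the square wave. Since $f$ is not constant, $\beta$ can be given any value.

Let $x\sim\pi_0$, a uniform $S_0$, and $\xi\sim N(0,C)$ be independent. For $\delta>0$ put $S_j=S_0+\delta\xi_j$ in $\mathbb T$. The density of $(x,S)$ is bounded away from zero and infinity. By Lemma 3 it is also the density of a distribution $\mu$ on the enlarged space. For small $\delta$, and $|\theta|\le1/(2\sup|h|)$, define

$$d\nu_0=\bigl(1-\delta v(x)H''(S_0)\bigr)d\mu,\qquad d\nu_\theta=(1+\theta h)\,d\nu_0,\qquad h=g(x)+\frac\alpha\delta H(S_0).\tag{3.1}$$

We have $\int H=\int H''=0$ and $-\int HH''=\eta$. Hence $\nu_0$ has $x$-marginal $\pi_0$, $\nu_0h=0$, and

$$\nu_\theta f=\pi_0f+m\theta,\qquad m=\pi_0(gf)+\alpha\beta\eta.\tag{3.2}$$

The next two lemmas describe this family. Its information bound is controlled by $\bar d$, the average of $d_{jl}$ over *independent* indices. The information that can be observed is controlled by the average of $d_{jl}$ over *consecutive* indices. The quotient of the two averages will give (2.2).

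**Lemma 4.** *We have $\limsup_{\delta\to0}B(\nu_0,f)\le B(\pi_0)+2\beta^2\eta/\bar d$.*

Let $Y_i$ be the value of $S_{J_i}$ at time $i-1$, which step $i$ retains. Let $I_n(\theta)$ be the Fisher information in the observations together with $Y_1,\dots,Y_{n+1}$. Let $s_j(x)$ be the conditional variance of $g$ given $x_{-j}$ under $\pi_0$.

**Lemma 5.** *There are constants $K_1$, independent of $\delta$, and $K_\delta$ such that for all small $\delta$, all sweeps, all $n$ and all $\theta$ as in (3.1),*

$$I_n(\theta)\le K_\delta+n(K_1\delta+K_\delta|\theta|)+\sum_{i=1}^n\mathbb E_{\nu_\theta}\Bigl(s_{J_i}(X^{i-1})+\frac{\alpha^2}4d_{J_iJ_{i+1}}\Bigr).$$

These lemmas lead to the lower bound.

**Theorem 1.** *Consider a non-adaptive sweep with pair frequencies. Let $\pi_0\in\mathcal P$ and $b>B(\pi_0)$. For every*

$$L<B(\pi_0)+\kappa\,(b-B(\pi_0))$$

*there is an $M$ such that, for every neighbourhood $\mathcal U$ of $\pi_0$,*

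$$\liminf_{n\to\infty}R_n(\mathcal U\cap\mathcal P_M,b)\ge L.$$

The constant $M$ depends on neither $n$ nor $\mathcal U$. By Lemma 1, the operators $Q$ of all targets involved have a common spectral gap. In particular, these targets satisfy the hypothesis of Theorem 1 of GMW uniformly.

## 4 Attainment and the optimal sweep

Let $\mathcal K$ be the space of tuples $\psi=(\psi_1,\dots,\psi_k)$ of functions in $L_2(\pi)$ such that $\psi_j$ does not depend on $x_j$. Put

$$\bar\psi=\sum_jw_j\psi_j,\qquad V(\psi)=\sum_jw_j\|\psi_j-\bar\psi\|^2,$$

$$\Phi_\pi(\psi)=\operatorname{Var}_\pi f+2\operatorname{Cov}_\pi(f,\bar\psi)-V(\psi).$$

**Lemma 6.** *For any distribution $\pi$ on $E$ and any $f\in L_2(\pi)$, we have $B(\pi)=\sup_{\psi\in\mathcal K}\Phi_\pi(\psi)$.*

For a fixed tuple $\psi$ consider the estimator

$$T_\psi=\frac1n\sum_{i=1}^n\Bigl(f+\bar\psi-\tfrac12\psi_{J_i}-\tfrac12\psi_{J_{i+1}}\Bigr)(X^i).$$

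For $\psi=0$ it is the empirical estimator. The following inequality holds at each sample size and needs no density or ergodicity assumption on $\pi$.

**Proposition 1.** *Consider a Markov sweep. Let $\pi$ be any distribution on $E$, let $f\in L_2(\pi)$ with $B(\pi)<\infty$, and let $\psi\in\mathcal K$. Then*

$$n\,\mathbb E_\pi(T_\psi-\pi f)^2\le\Phi_\pi(\psi)+\kappa\,\bigl(B(\pi)-\Phi_\pi(\psi)\bigr).\tag{4.1}$$

Together with Theorem 1 this gives the main result.

**Theorem 2.** *Consider a Markov sweep.*

(a) *Let $\pi_0\in\mathcal P$ and $b>B(\pi_0)$. With $\mathcal U$ running through the neighbourhoods of $\pi_0$,*

$$\inf_{\mathcal U}\liminf_{n\to\infty}R_n(\mathcal U,b)=\inf_{\mathcal U}\limsup_{n\to\infty}R_n(\mathcal U,b)=B(\pi_0)+\kappa\,(b-B(\pi_0)).\tag{4.2}$$

(b) *For every nonempty open $\mathcal U\subset\mathcal P$ we have $\rho_n(\mathcal U)\to\kappa$. The empirical estimator has ratio at most $\kappa$ for all $\pi\in\mathcal P$ and all $n$.*

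Lemmas 2 and 5 also cover adaptive sweeps. We can therefore optimize over sweep and estimator together, with the bound of GMW as the common standard.

**Theorem 3.** *For every nonempty open $\mathcal U\subset\mathcal P$,*

$$\lim_{n\to\infty}\ \inf_{\text{sweeps}}\ \inf_T\ \sup_{\pi\in\mathcal U}\frac{n\,\mathbb E_\pi(T-\pi f)^2}{B_{(d)}(\pi)}=2-\frac2k,$$

*where the first infimum includes all adaptive sweeps. The limit is attained by the empirical estimator under random sweep without repetition.*

## 5 Discussion

**Comparison with the bound for regular estimators.** As $b$ decreases to $B(\pi_0)$, formula (4.2) reduces to $B(\pi_0)$, which for equal weights is the bound of GMW. For larger $b$ it exceeds every value of $B(\pi)$ on the parameter set by at least $(\kappa-1)(b-B(\pi_0))$. The two terms of (4.2) have a simple meaning. The part $B(\pi_0)$ reflects dependence that is visible in the weak topology, and it is paid in full but no more. The part $b-B(\pi_0)$ may come from dependence on scales too fine to be learned from the output, and it is multiplied by $\kappa$.

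**Comparison of sweeps.** Here are some values of the limiting minimax ratio.

| $k$ | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|
| Deterministic | 1 | 1.33 | 2 | 2.89 | 10.47 |
| Random | 2 | 2 | 2 | 2 | 2 |
| Random without repetition | 1 | 1.33 | 1.5 | 1.6 | 1.8 |

The three sweeps have the same $B(\pi)$, but they differ in what the best estimator can guarantee. The factor 2 that GMW found for the empirical estimator under random sweep cannot be lowered uniformly by any other estimator. GMW also suspected that the empirical estimator is always nearly efficient under deterministic sweep. In the uniform sense no estimator is nearly efficient there when $k$ is large, although none has a better limiting worst-case ratio than the empirical one.

**Two-step samplers.** By (2.3), $\kappa=1$ requires $k=2$. For $k=2$ we have $\gamma=w_{12}/(w_1w_2)$, which equals 2 only if $w_{12}=1/2$. Among Markov sweeps, $B(\pi)$ is therefore uniformly attainable on a nonempty open set only for the alternating two-step sampler. This is exactly the sampler for which GMW proved that the empirical estimator is always efficient.

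**Limitations.** The least favourable targets change with $n$ and are not uniformly smooth. Our results do not exclude estimators that attain $B(\pi)$ at each fixed $\pi$, or uniformly over smoothness classes. The estimator used for the upper bound in (4.2) depends on the centre $\pi_0$, whereas Theorems 2(b) and 3 use only the empirical estimator. For a sweep that is not Markov, we do not claim that Theorem 1 is sharp.

## 6 Proofs

**Proof of Lemma 1.** (a) Under the product measure, the Efron–Stein inequality states that $\operatorname{Var}h\le\sum_j\|h-Q_jh\|^2$; see Efron and Stein (1981) and Steele (1986). The variance is the infimum of $\|h-u\|^2$ over constants $u$, and $\|h-Q_jh\|^2$ is the infimum over functions $u$ of $x_{-j}$. Passing to $\nu$ changes each of these quantities by a factor of at most $M$. Hence $\operatorname{Var}_\nu h\le K\mathcal E_\nu(h)$.

It follows that $0\le Q\le1-1/K$ on centred functions. The supremum in (2.4) is attained at $(I-Q)^{-1}(F-\nu F)$, and the Neumann series gives (2.5) and the remaining assertions.

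(b) For $\nu_N$, the operator $Q_j$ maps $h$ to the quotient of the integrals of $hq_N$ and $q_N$ over component $j$. On $L_2$ of the product measure these operators have norm at most $M$. They converge on bounded $h$ by bounded convergence in measure, and therefore converge strongly. Each term of (2.5) thus converges. The terms are dominated by a constant times $(1-1/K)^s$. ∎

**Proof of Lemma 2.** Let $N$ run through the powers of 2, and divide $[0,1)$ into $N$ equal intervals, called cells. For a function $u$ of $x$ or of $(x,z)$, let $u_N$ be obtained by averaging in $x$ over products of cells. Then $u_N\to u$ in $L_p$ if $u\in L_p$, $p=1,2$. Let $q$ be the density of $\nu$, and let $\nu_N$ have density $q_N$.

Fix a measure preserving Borel map $\phi:[0,1)\to\mathbb T^k$. For an array $c=(c_{jt})$ of elements of $\mathbb T^k$, with $1\le j\le k$ and $0\le t<N$, put

$$\tau_j(x_j)=\phi(Nx_j-\lfloor Nx_j\rfloor)+c_{j,\lfloor Nx_j\rfloor}.$$

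Write $u^\tau(x)=u(x,\tau_1(x_1),\dots,\tau_k(x_k))$. For every $c$, the map $\tau_j$ sends the uniform distribution on each cell to Haar measure. If $u(x,z)$ depends on $x$ only through its cells, we therefore have

$$\int u^\tau\,dx_j=\Bigl(\iint u\,dx_j\,dz_j\Bigr)^\tau.\tag{6.1}$$

Hence $q_N^\tau$ is the density of some $\pi_c\in\mathcal P_M$. For such functions $u$, relation (6.1) also gives $\pi_cu^\tau=\nu_Nu$ and $Q_j^{\pi_c}u^\tau=(Q_j^{\nu_N}u)^\tau$. By (2.5),

$$B(\pi_c,f_N)=B(\nu_N,f_N).$$

The right side tends to $B(\nu,f)$ by Lemma 1(b). By Lemma 1(a), $B(\pi_c,f)^{1/2}-B(\pi_c,f_N)^{1/2}\to0$ uniformly in $c$. For $u\in L_1(\lambda)$ we have $\pi_cu_N=\nu_Nu_N=\nu u_N$, so that $|\pi_cu-\nu u|\le2M\lambda|u-u_N|$. Thus, for large $N$ and all $c$,

$$\pi_c\in\mathcal U\cap\mathcal P_M,\qquad B(\pi_c)\le b,\tag{6.2}$$

and $\pi_cf\to\nu f$ uniformly in $c$.

Now fix an index sequence. A path on the enlarged space is described by its $k$ initial components and the $n$ components drawn later. Let $y$ be the vector of their $x$-parts and $\zeta$ the vector of their $z$-parts. Under $\nu_N$, the joint density of indices and path is $p(y)\Lambda_N(y,\zeta)$. Here $p$ is the product of the selection probabilities of the sweep, and $\Lambda_N$ is the product of the initial density and the $n$ conditional densities. By (6.1), the density under $\pi_c$ is $p(y)\Lambda_N(y,\tau(y))$, where each entry of $y$ is mapped by the $\tau_j$ of its component.

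Let the $c_{jt}$ be independent and Haar distributed. Let $D_N$ be the set of $y$ whose entries lie in distinct cells. For $y\in D_N$ the vector $\tau(y)$ is Haar distributed. Summing over index sequences, we get

$$\int\mathbb E_{\pi_c}(T-\nu f)^2\,dc\ \ge\ \sum\iint(T-\nu f)^2\,p(y)\,1_{D_N}(y)\,\Lambda_N(y,\zeta)\,dy\,d\zeta.$$

As $N\to\infty$, $1_{D_N}\to1$ a.e., and $\Lambda_N$ converges in measure to the corresponding function for $\nu$. By Fatou's lemma, the lower limit of the right side is at least $\mathbb E_\nu(T-\nu f)^2$. By Minkowski's inequality, replacing $\nu f$ by $\pi_cf$ on the left changes the square root of that side by at most $\sup_c|\pi_cf-\nu f|$, which tends to zero. The assertion now follows from (6.2). ∎

**Proof of Lemma 3.** The variables $S_0,\dots,S_k$ are sums over disjoint nonempty sets of entries of $z$, so they are independent and uniform under Haar measure. The variable $S_j$ does not involve $z_j$. For fixed $z_{-j}$, the map from $z_j$ to the other $k$ entries of $S$ is a permutation of coordinates followed by a translation. Given $(x_{-j},z_{-j})$, these entries and $x_j$ therefore have density proportional to the density of $\nu$ at $(x,S)$, with $x_{-j}$ and $S_j$ held fixed. ∎

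**Proof of Lemma 4.** We may assume $\pi_0f=0$. Put $\varrho=d\nu_0/d\mu$, so that $\varrho=1+O(\delta)$ uniformly. As in Lemma 1, $\mathcal E_{\nu_0}\ge(\inf\varrho)\,\mathcal E_\mu$. Since $\mu(\varrho f)=0$, definition (2.4) gives

$$B(\nu_0,f)\le B(\mu,\varrho f)/\inf\varrho.$$

Write

$$\varrho f=f-\delta\beta H''(S_0)-\delta F,\qquad F=(vf-\beta)(x)\,H''(S_0).$$

Under $\mu$ the variables $x$ and $z$ are independent, and $Q_j$ is the tensor product of the updates of $x$ and of $z$. The three terms lie, respectively, in the space of centred functions of $x$, the space of centred functions of $z$, and the tensor product of these spaces. The three spaces are orthogonal and invariant under $Q$. By (2.5),

$$B(\mu,\varrho f)=B(\pi_0)+\delta^2\beta^2B(\mu,H''(S_0))+\delta^2B(\mu,F).\tag{6.3}$$

Let $K_0$ be the constant of Lemma 1 for $\pi_0$. Applying that lemma conditionally on $z$, we obtain for $u\in L_2(\mu)$

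$$\mathcal E_\mu(u)\ge\sum_jw_j\|u-\mu(u\mid x_{-j},z)\|^2\ge K_0^{-1}\|u-\mu(u\mid z)\|^2.$$

Since $\mu(F\mid z)=0$, it follows that $B(\mu,F)\le K_0\|F\|^2$. This does not depend on $\delta$, so the last term of (6.3) tends to zero.

For the middle term we use complex scalars. Put $e_r(t)=e^{irt}$ for integers $r\ne0$. Under $\mu$, each $S_j$ is independent of $\xi$. By Lemma 3, for $1\le j,l\le k$,

$$Q_je_r(S_0)=e^{-r^2\delta^2/2}e_r(S_j),\qquad Q_je_r(S_l)=e^{-r^2\delta^2d_{jl}/2}e_r(S_j).$$

The span of $e_r(S_0),\dots,e_r(S_k)$ is thus invariant under $Q$. These spans are orthogonal for different $r$, as one sees by integrating over $S_0$ with $\xi$ fixed. Let $\omega=(w_j^{1/2})$, and let $G$ be the symmetric matrix with entries $\omega_j\omega_le^{-r^2\delta^2d_{jl}/2}$. For $s\ge1$,

$$\langle e_r(S_0),Q^se_r(S_0)\rangle=e^{-r^2\delta^2}\,\omega^\top G^{s-1}\omega\le\|G\|^{s-1}.$$

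At $\delta=0$ the matrix $G$ is the projection on the unit vector $\omega$. First order perturbation of its simple eigenvalue 1 gives $\|G\|=1-r^2\delta^2\bar d/2+O(\delta^4)$. Write $H=\sum_r\hat H_re_r$, a finite sum. Summing the geometric series in (2.5), we find

$$\limsup_{\delta\to0}\delta^2B(\mu,H''(S_0))\le\sum_{r\ne0}r^4|\hat H_r|^2\frac2{r^2\bar d}=\frac{2\eta}{\bar d}.$$

Insert this in (6.3). ∎

**Proof of Lemma 5.** Let $\mathcal G_i$ be generated by $X^0,\dots,X^{i-1}$, $J_1,\dots,J_i$ and $Y_1,\dots,Y_i$. The augmented observations generate $\mathcal G_{n+1}$. By Lemma 3, given $\mathcal G_i$ with $J_i=j$, the next observations arise as follows. First, $(x,S)$ is drawn from $\nu_\theta$ given $(x_{-j},S_j)$. Then the sweep selects $l=J_{i+1}$, seeing $x$ but not $S$. Finally, $x$, $l$ and $S_l$ are recorded. The conditional likelihood ratio of $\theta$ against 0 is therefore

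$$\frac{1+\theta h_{jl}}{1+\theta h_j},\qquad h_{jl}=\nu_0(h\mid x,S_j,S_l),\quad h_j=\nu_0(h\mid x_{-j},S_j).\tag{6.4}$$

The likelihood ratio on $\mathcal G_1$ is $1+\theta h_{J_1J_1}$, evaluated at time 0. It contributes at most $K_\delta$ to the information.

The logarithmic derivatives of the factors (6.4) are bounded martingale differences, so their second moments add. Each differs from $h_{jl}-h_j$ by at most $K_\delta|\theta|$, and (6.4) differs from 1 by at most $K_\delta|\theta|$. After enlarging $K_\delta$, it suffices to show that at $\theta=0$

$$\operatorname{Var}(h_{jJ_{i+1}}\mid\mathcal G_i)\le s_j(X^{i-1})+\frac{\alpha^2}4\,\mathbb E(d_{jJ_{i+1}}\mid\mathcal G_i)+O(\delta).\tag{6.5}$$

All $O$-terms below are uniform in $x$, $S_j$, $j$ and $l$.

Put $g_j=g-\pi_0(g\mid x_{-j})$. Subtracting from $h_{jl}$ the $\mathcal G_i$-measurable quantity $\pi_0(g\mid x_{-j})+\alpha H(S_j)/\delta$ leaves $\nu_0(g_j+\alpha Z\mid x,S_j,S_l)$, where

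$$Z=\frac{H(S_0)-H(S_j)}\delta=-H'(S_j)\xi_j+O(\delta\xi_j^2).$$

Here we realize the laws of $(x,S)$ under $\mu$ and $\nu_0$ on the variables $(x,S_0,\xi)$, using (3.1). Every conditional distribution under $\nu_0$ has density $1+O(\delta)$ with respect to the corresponding one under $\mu$. Under $\mu$, the variables $x$, $S_j$ and $\xi$ are independent.

Put $\Delta=\xi_j-\xi_l$. Under $\mu$ it is centred normal with variance $d_{jl}$. It is independent of $\xi_j+\xi_l$, because $C_{jj}=C_{ll}$. Hence, also when $l=j$,

$$\nu_0(Z\mid x,S_j,\Delta)=-\tfrac12H'(S_j)\Delta+O\bigl(\delta(1+\Delta^2)\bigr).$$

Since $S_l=S_j-\delta\Delta$, Jensen's inequality gives

$$\begin{aligned}
\nu_0\bigl(\nu_0(g_j+\alpha Z\mid x,S_j,S_l)^2\bigm|x,S_j\bigr)
&\le\nu_0\bigl(\nu_0(g_j+\alpha Z\mid x,S_j,\Delta)^2\bigm|x,S_j\bigr)\\
&=g_j(x)^2+\frac{\alpha^2}4H'(S_j)^2d_{jl}+O(\delta).
\end{aligned}$$

Given $\mathcal G_i$ and $x$, the choice of $l$ is independent of $S$. We may therefore average this inequality over $l$, and then over $x_j$. The average of $g_j^2$ is $s_j+O(\delta)$, and $|H'|\le1$. This proves (6.5). ∎

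**Proof of Theorem 1.** Put $B_0=B(\pi_0)$. Fix $C,H,g,\alpha$ and $b'\in(0,b-B_0)$. Choose $v$ so that $2\beta^2\eta/\bar d=b'$. By Lemma 4, $B(\nu_0,f)<b$ for all small $\delta$. Fix such a $\delta$, and an $M$ such that all $\nu_\theta$ in (3.1) have densities in $[1/M,M]$.

Let $\mathcal U$ be a neighbourhood of $\pi_0$. For small $\theta_0$ and $|\theta|\le\theta_0$, the $x$-marginal of $\nu_\theta$ lies in $\mathcal U$, and $B(\nu_\theta,f)<b$ by Lemma 1(b). Lemma 2 gives

$$R_n(\mathcal U\cap\mathcal P_M,b)\ge\inf_T\sup_{|\theta|\le\theta_0}n\,\mathbb E_{\nu_\theta}(T-\nu_\theta f)^2.$$

Take a continuously differentiable prior density on $[-\theta_0,\theta_0]$ that vanishes at the endpoints and has finite Fisher information $I_*$. The van Trees inequality (Gill and Levit, 1995) states that the quadratic Bayes risk for an affine function of $\theta$ with slope $m$ is at least $m^2$ divided by the sum of $I_*$ and the prior mean of the Fisher information. It applies to the augmented observations, since by (6.4) their likelihood ratio is positive and smooth in $\theta$, with bounded derivative. With (3.2) we obtain

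$$R_n(\mathcal U\cap\mathcal P_M,b)\ge\frac{nm^2}{I_*+\sup_{|\theta|\le\theta_0}I_n(\theta)}.\tag{6.6}$$

So far the sweep was arbitrary.

For a non-adaptive sweep, $X^{i-1}$ is independent of the indices and is distributed as the $x$-marginal of $\nu_\theta$. Moreover $\nu_\theta s_j\to\pi_0s_j$ as $\theta\to0$, and $\sum_jw_j\pi_0s_j=\mathcal E_{\pi_0}(g)$. Put $D=\sum_{j,l}w_{jl}d_{jl}$. Insert Lemma 5 in (6.6), let $n\to\infty$, and then let $\theta_0\to0$. Since $m^2/t\ge2m-t$ for $t>0$,

$$\liminf_nR_n(\mathcal U\cap\mathcal P_M,b)\ge\bigl(2\pi_0(gf)-\mathcal E_{\pi_0}(g)\bigr)+\Bigl(2\alpha\beta\eta-\frac{\alpha^2D}4\Bigr)-K_1\delta.\tag{6.7}$$

The supremum of the first bracket over bounded centred $g$ is $B_0$. The supremum of the second over $\alpha$ is

$$4\beta^2\eta^2/D=2\eta b'\,\bar d/D,$$

which is infinite if $D=0$.

It remains to choose $C$. Let $a$ attain the minimum in (2.2). For $0<t<1$ put

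$$C_{jl}=(1-t^3)\cos\bigl(t(a_j-a_l)\bigr)+t^3\,1(j=l).$$

The cosines form the Gram matrix of $k$ unit vectors in the plane, so $C$ is a positive definite correlation matrix. We have $d_{jl}=t^2(a_j-a_l)^2+O(t^3)$. Hence $D/\bar d\to\gamma$ as $t\to0$.

We can therefore choose $t$, $H$, $b'$, and then $g$, $\alpha$, so that the two brackets in (6.7) have sum greater than $L$. Finally take $\delta$ so small that the right side of (6.7) still exceeds $L$. None of these choices involves $\mathcal U$, so neither does $M$. ∎

**Proof of Lemma 6.** Assume $\pi f=0$. Since the $Q_j$ are orthogonal projections,

$$\mathcal E_\pi(h)=\min_{\psi\in\mathcal K}\sum_jw_j\|h-\psi_j\|^2=\min_{\psi\in\mathcal K}\{\|h-\bar\psi\|^2+V(\psi)\}.$$

Insert this in (2.4) and maximize over $h$ first. The maximum is attained at $h=f+\bar\psi$ and equals $\Phi_\pi(\psi)$. ∎

**Proof of Proposition 1.** Assume $\pi f=0$. On $k$-tuples of functions in $L_2(\pi)$ use the inner product $[u,u']=\sum_jw_j\langle u_j,u_j'\rangle$. The orthogonal projection $\Pi$ on $\mathcal K$ is given by $(\Pi u)_j=Q_ju_j$. Put

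$$(Wu)_j=\sum_l\frac{w_{jl}}{w_j}u_l,\qquad(W^*u)_j=\sum_l\frac{w_{lj}}{w_j}u_l,\qquad A=I-\frac{W+W^*}2.$$

The operator $A$ is selfadjoint and vanishes on tuples with equal entries. Applying (2.2) pointwise in $x$, we have

$$[\chi,A\chi]=\frac12\sum_{j,l}w_{jl}\|\chi_j-\chi_l\|^2\ge\gamma V(\chi).\tag{6.8}$$

Put $u_j=f+\bar\psi-\psi_j$ and $\Gamma=B(\pi)-\Phi_\pi(\psi)$. For $\chi\in\mathcal K$, expanding the square and using Lemma 6 gives

$$2[u,\chi]-V(\chi)=\Phi_\pi(\psi+\chi)-\Phi_\pi(\psi)\le\Gamma.$$

Replacing $\chi$ by its multiples, we get $[u,\chi]^2\le\Gamma V(\chi)$.

The operator $\Pi A$ is positive on $\mathcal K$. For $\varepsilon>0$ we may therefore define $\chi\in\mathcal K$ by

$$\varepsilon\chi+\Pi A\chi=\Pi u.\tag{6.9}$$

By (6.8),

$$\varepsilon[\chi,\chi]+[\chi,A\chi]=[u,\chi]\le\bigl(\Gamma[\chi,A\chi]/\gamma\bigr)^{1/2}.$$

Both terms on the left are thus at most $\Gamma/\gamma$. In particular $\varepsilon\chi\to0$ as $\varepsilon\to0$.

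For $i=1,\dots,n$ define

$$F_i=(u_{J_i}+\chi_{J_{i+1}}-\chi_{J_i})(X^i),\qquad F_i^*=(u_{J_{i+1}}+\chi_{J_i}-\chi_{J_{i+1}})(X^i).$$

Then $\sum_i(F_i+F_i^*)=2nT_\psi$. Put $\varphi=\Pi(u+W\chi-\chi)$ and $\varphi^*=\Pi(u+W^*\chi-\chi)$. By (6.9), $\varphi+\varphi^*=2\varepsilon\chi$.

Given $X^0,\dots,X^{i-1}$ and $J_1,\dots,J_i$, the conditional mean of $F_i$ is $\varphi_{J_i}(X^{i-1})$. This equals $\varphi_{J_i}(X^i)$, because $\varphi\in\mathcal K$. Each $Q_j$ is reversible and $X^0\sim\pi$. Hence the reversed path is a Gibbs sampler whose indices move according to $W^*$. For $i<n$, the conditional mean of $F_i^*$ given $X^{i+1},\dots,X^n$ and $J_{i+1},\dots,J_{n+1}$ is therefore $\varphi^*_{J_{i+1}}(X^{i+1})$. It follows that

$$\Sigma=F_1+\sum_{i=2}^n\bigl(F_i-\varphi_{J_i}(X^i)\bigr),\qquad\Sigma^*=F_n^*+\sum_{i=1}^{n-1}\bigl(F_i^*-\varphi^*_{J_{i+1}}(X^{i+1})\bigr)$$

are sums of orthogonal terms, with $\mathbb E\Sigma^2\le\sum_i\mathbb EF_i^2$ and $\mathbb E\Sigma^{*2}\le\sum_i\mathbb EF_i^{*2}$. Furthermore,

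$$2nT_\psi=\Sigma+\Sigma^*+2\varepsilon\sum_{i=2}^n\chi_{J_i}(X^i).\tag{6.10}$$

The variable $X^i$ has law $\pi$ and is independent of the indices, and (2.1) is an equality. Hence

$$\frac1{2n}\sum_{i=1}^n\mathbb E(F_i^2+F_i^{*2})=[u,u]-2[u,A\chi]+2[\chi,A\chi].\tag{6.11}$$

Since $Au=-A\psi$ and $\psi\in\mathcal K$, equation (6.9) gives $-[u,A\chi]=[\psi,A\chi]=[\psi,u-\varepsilon\chi]$. Also

$$[u,u]=\|f\|^2+V(\psi),\qquad[\psi,u]=\langle f,\bar\psi\rangle-V(\psi).$$

The right side of (6.11) is thus at most $\Phi_\pi(\psi)+2\Gamma/\gamma-2[\psi,\varepsilon\chi]$. Use $(\Sigma+\Sigma^*)^2\le2\Sigma^2+2\Sigma^{*2}$, and let $\varepsilon\to0$ in (6.10) with $n$ fixed. This gives

$$4n^2\,\mathbb ET_\psi^2\le4n\bigl(\Phi_\pi(\psi)+\kappa\Gamma\bigr),$$

which is (4.1). ∎

**Proof of Theorem 2.** (a) The lower bound follows from Theorem 1. For the upper bound let $\varepsilon>0$. By Lemma 6 there is a tuple $\psi\in\mathcal K$, with entries in $L_2(\pi_0)=L_2(\lambda)$, such that $\Phi_{\pi_0}(\psi)>B(\pi_0)-\varepsilon$. Products of two functions in $L_2(\lambda)$ are in $L_1(\lambda)$, so $\pi\mapsto\Phi_\pi(\psi)$ is weakly continuous. Hence

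$$\mathcal U=\{\pi\in\mathcal P:\Phi_\pi(\psi)>B(\pi_0)-\varepsilon\}$$

is a neighbourhood of $\pi_0$. Since $\kappa\ge1$, Proposition 1 gives, for all $n$,

$$R_n(\mathcal U,b)\le\kappa b-(\kappa-1)(B(\pi_0)-\varepsilon).$$

Let $\varepsilon\to0$.

(b) Proposition 1 with $\psi=0$ gives

$$n\,\mathbb E_\pi(E_nf-\pi f)^2\le\kappa B(\pi)-(\kappa-1)\operatorname{Var}_\pi f\le\kappa B(\pi).$$

Conversely, pick $\pi_0\in\mathcal U$ and $b>B(\pi_0)$. We have $\rho_n(\mathcal U)\ge R_n(\mathcal U,b)/b$. By Theorem 1,

$$\liminf_n\rho_n(\mathcal U)\ge\kappa-(\kappa-1)B(\pi_0)/b.$$

Let $b\to\infty$. ∎

**Proof of Theorem 3.** The upper bound is Theorem 2(b) for random sweep without repetition.

For the lower bound use the weights $w_j=1/k$ in (2.4), whatever the sweep. Pick $\pi_0\in\mathcal U$, $b>B(\pi_0)$ and $b'\in(0,b-B(\pi_0))$. Repeat the proof of Theorem 1 up to (6.6), with $g=0$ and $C$ the identity matrix. Then $s_j=0$, $d_{jl}\le2$ and $\bar d=2-2/k$. Lemma 5 gives, for all sweeps at once,

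$$I_n(\theta)\le K_\delta+n\bigl(\alpha^2/2+K_1\delta+K_\delta|\theta|\bigr).$$

The constants in (6.6) do not depend on the sweep either. As in (6.7), with $\alpha=2\beta\eta$,

$$\liminf_n\ \inf_{\text{sweeps}}R_n(\mathcal U,b)\ge2\beta^2\eta^2-K_1\delta=\eta b'(2-2/k)-K_1\delta.$$

Let $\delta\to0$, and then $\eta\to1$ and $b'\to b-B(\pi_0)$. Divide by $b$ and let $b\to\infty$. ∎

## References

Andrieu, C. (2016). On random- and systematic-scan samplers. *Biometrika* 103, 719–726. Preprint version: arXiv:1504.03467.

Berg, S., Zhu, J. and Clayton, M. K. (2019). Control variates and Rao-Blackwellization for deterministic sweep Markov chains. arXiv:1912.06926.

Chlebicka, I., Łatuszyński, K. and Miasojedow, B. (2023). Solidarity of Gibbs samplers: the spectral gap. arXiv:2304.02109.

Dellaportas, P. and Kontoyiannis, I. (2012). Control variates for estimation based on reversible Markov chain Monte Carlo samplers. *J. Roy. Statist. Soc. Ser. B* 74, 133–161.

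Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Ann. Statist.* 9, 586–596.

Fan, L. and Glynn, P. W. (2026). Statistical inference for Markov chains with known structure. arXiv:2612.43484.

Fishman, G. S. (1996). Coordinate selection rules for Gibbs sampling. *Ann. Appl. Probab.* 6, 444–465.

Gaitonde, J. and Mossel, E. (2024). Comparison theorems for the mixing times of systematic and random scan dynamics. arXiv:2410.11136.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

Greenwood, P. E., McKeague, I. W. and Wefelmeyer, W. (1996). Outperforming the Gibbs sampler empirical estimator for nearest-neighbor random fields. *Ann. Statist.* 24, 1433–1456.

Greenwood, P. E., McKeague, I. W. and Wefelmeyer, W. (1998). Information bounds for Gibbs samplers. *Ann. Statist.* 26, 2128–2156.

Greenwood, P. E. and Wefelmeyer, W. (1995). Efficiency of empirical estimators for Markov chains. *Ann. Statist.* 23, 132–143.

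Kwon, Y. (2026). Cost comparisons for random and deterministic scans in component-wise Markov chains. arXiv:2610.01121.

Kwon, Y., Jones, G. and Qin, Q. (2026). Solidarity of spectral gaps for component-wise Markov chains. arXiv:2604.23229.

Lyons, T. J. and Zheng, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* 157–158, 249–271.

Penev, S. (1991). Efficient estimation of the stationary distribution for exponentially ergodic Markov chains. *J. Statist. Plann. Inference* 27, 105–123.

Qin, Q. (2022). Analysis of two-component Gibbs samplers using the theory of two projections. arXiv:2201.12500.

Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. *Ann. Statist.* 18, 925–938.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statist. Med.* 16, 285–319.

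Shamir, A. (1979). How to share a secret. *Comm. ACM* 22, 612–613.

Steele, J. M. (1986). An Efron–Stein inequality for nonsymmetric statistics. *Ann. Statist.* 14, 753–758.
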